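# Enforcing high-order estimation-based properties in labeled finite-state automata

Claude

*Autonomous unpublished manuscript*

### Decidability and exact complexity for hierarchical observations without unobservable cycles

**Abstract.** An order-$n$ estimation-based property constrains the nested state estimates of $n$ agents who observe a finite-state automaton. Zhang, Han, Giua and Seatzu showed that such properties can be verified in $n$-$\mathsf{EXPTIME}$. We ask whether they can be *enforced* by a deterministic supervisor that is known to all agents. We assume that the labeling functions of the supervisor and the agents are pairwise comparable, and that the coarsest of them erases no cycle.

Under these two assumptions, enforcement is decidable for every order and every predicate, and finite-state supervisors suffice. If $d\ge1$ distinct labeling functions are strictly coarser than the supervisor's, the problem is complete for the fast-growing class $\mathbf F_{\Omega_d}$, where $\Omega_d$ is a tower of $d$ omegas. For unbounded $d$ it is $\mathbf F_{\varepsilon_0}$-complete. For deterministic automata, a supervisor that sees every event, and $n\ge2$ agents, it is $\mathbf F_{\Omega_{n-1}}$-complete, hence Ackermann-complete for two agents. Removing either assumption makes the problem undecidable.

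## 1 Introduction

The setting of this paper is a finite-state automaton $G$ that is watched by agents $A_1,\dots,A_n$ and restricted by a supervisor. Zhang, Han, Giua and Seatzu [1] introduced the *order-$n$ estimate*, which nests the agents' knowledge of the current state, and a *high-order observer* that computes it. They mention enforcement as a reason to work with automata, but their results concern verification. We study enforcement: is there a supervisor under which every order-$n$ estimate satisfies a given predicate?

For instance, let $A_1$ be a user and $A_2$ a less informed intruder. The user must always be able to tell certain states apart, and the intruder must never become sure of a secret. Both know the supervisor, so disabling an event after one trace changes what they infer after other traces. One might try to solve a safety game on order-2 estimates. This fails, because the supervisor can treat two histories differently even when they have the same estimate. What it can achieve depends on *how many* such histories there are.

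We determine the cost of this counting. Assume that all labeling functions, including the supervisor's, are pairwise comparable (H), and that the coarsest one erases no cycle (D). The *depth* is the number of distinct labeling functions strictly coarser than the supervisor's.

1. Under (H) and (D), enforcement is decidable, and a finite-state supervisor can be computed whenever any supervisor exists (Theorem 3.6).
2. Under (H) and (D), the problem is $\mathbf F_{\Omega_d}$-complete at each depth $d\ge1$, and $\mathbf F_{\varepsilon_0}$-complete for unbounded depth (Theorem 4.4). Already at depth 1, the size of the smallest supervisor has no primitive recursive bound (Corollary 4.5).
3. Under (H) and (D), for deterministic $G$, a fully observing supervisor and $n\ge2$ agents, it is $\mathbf F_{\Omega_{n-1}}$-complete (Theorem 4.6).
4. Without (H), or without (D), it is undecidable (Theorem 4.7).

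Supervisors are deterministic throughout. We do not require nonblockingness or maximal permissiveness.

Two-agent properties were introduced and verified in [2,3], and the complexity of model checking nested knowledge was determined in [4]. At any fixed order, these verification problems are elementary. The closest work on control is by Badouel et al. [5] and by Dubreil, Darondeau and Marchand [6]. The first treats several intruders under a fully observing controller, including intruders with nested alphabets. The second treats one intruder when controllable events are observable and suitable alphabets are comparable. In both, solutions are closed under union, which fails here.

Other synthesis results let the supervisor and the agent share their observations [7,8], consider two-agent epistemic properties [9], or do not give the agents advance knowledge of the strategy [10,11]. We know of no earlier decidability or completeness result for arbitrary order-$n$ predicates with a publicly known supervisor.

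Several tools come from elsewhere. Chatterjee and Doyen [12] count indistinguishable histories in stochastic games. Cutting an unfolding by a well-quasi-order is standard [13]. Our lower bound uses the hydra of Kirby and Paris [14] and Mayr's restarting simulation for lossy counters [15]. The same complexity classes occur for nested counter systems [16,17], and [17] bounds bad sequences for tree embedding. Embedding is not enough here, since a supervisor cannot simply discard an unwanted history. The Appendix handles the required order by residuals, as in [18], and complementation, as in [19].

Section 3 gives the framework and the algorithm. Section 4 gives the lower bounds.

## 2 Preliminaries

**Notation.** The empty word is $\epsilon$. We write $\operatorname{Pow}_1(Q)=2^Q$ and $\operatorname{Pow}_{n+1}(Q)=2^{\operatorname{Pow}_n(Q)}$. The *flattening* of a nested set is the set of states occurring in it. The symbol $\subset$ allows equality.

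A *finite-state automaton* (FSA) is $G=(Q,E,\delta,Q_0)$ with $\delta:Q\times E\to2^Q$. Its set of traces is $L(G)$. A *labeling function* is a map $\ell:E\to\Sigma\cup\{\epsilon\}$, extended to words. The *projection* $P_{E'}$ keeps the events of $E'$ and erases the others.

We write $\ell\succeq\ell'$, and call $\ell'$ *coarser*, if $\ell'=\pi\circ\ell$ for a morphism $\pi$ that sends each letter to a letter or to $\epsilon$. For projections this is containment of the observable event sets. Labeling functions that are coarser than each other are identified.

Let $\Omega_1=\omega$ and $\Omega_{d+1}=\omega^{\Omega_d}$, and let $\oplus$ be the natural sum of ordinals. With $\lambda$ denoting a limit ordinal, the fundamental sequences are
$$(\eta+\omega^{\beta+1})(x)=\eta+\omega^\beta\cdot(x+1),\qquad(\eta+\omega^\lambda)(x)=\eta+\omega^{\lambda(x)},\qquad\varepsilon_0(x)=\Omega_{x+1}.$$
For a strictly increasing $g$, put
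$$F_{g,0}=g,\qquad F_{g,\alpha+1}(x)=F_{g,\alpha}^{\,x+1}(x),\qquad F_{g,\lambda}(x)=F_{g,\lambda(x)}(x),$$
and write $F_\alpha$ when $g(x)=x+1$. The Hardy functions are given by
$$H^0(x)=x,\qquad H^{\alpha+1}(x)=H^\alpha(x+1),\qquad H^\lambda(x)=H^{\lambda(x)}(x).$$
They satisfy $H^{\omega^\alpha}=F_\alpha$.

For $\omega\le\alpha\le\varepsilon_0$, the class $\mathscr F_{<\alpha}$ consists of the functions computable in time bounded by a fixed iterate of some $F_\beta$ with $\beta<\alpha$. It contains all primitive recursive functions. The class $\mathbf F_\alpha$ consists of the problems decidable in time $F_\alpha\circ p$ for some $p\in\mathscr F_{<\alpha}$. Hardness refers to many-one reductions in $\mathscr F_{<\alpha}$. The class $\mathbf F_\omega$ is called Ackermann.

**Fact 1** ([20], proof of Theorem 4.2, Lemma 4.6 and Section 5). *Let $\omega\le\alpha\le\varepsilon_0$, let $e,p\in\mathscr F_{<\alpha}$, and let $g$ be strictly increasing and primitive recursive. Then $e\circ F_{g,\alpha}\circ p\le F_\alpha\circ p'$ for some $p'\in\mathscr F_{<\alpha}$. No $\mathbf F_\alpha$-hard problem is decidable within a time bound from $\mathscr F_{<\alpha}$.*

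**Fact 2** ([21], Theorem 3.3). *Let $g$ be strictly increasing with $g(y)>y$ for all $y$, and let $x\ge1$. Suppose that $\Omega_{d+1}>\alpha_0>\alpha_1>\cdots$ and that every coefficient in the hereditary Cantor normal form of $\alpha_i$ is at most $g^i(x)$. Then the sequence has at most $F_{g,\Omega_d}(x)$ terms.*

The cited theorem gives the Cichoń function $g_{\Omega_{d+1}}(x)$ as the bound. This is at most the Hardy function $g^{\Omega_{d+1}}(x)=F_{g,\Omega_d}(x)$.

## 3 Order-$n$ enforcement problems

### 3.1 The general framework

Fix an FSA $G$, a set $E_c\subset E$ of controllable events, a labeling function $\ell_0$ for the supervisor, and labeling functions $\ell_1,\dots,\ell_n$ for the agents. Let $\Gamma$ be the set of *control patterns*, that is, subsets of $E$ containing $E\setminus E_c$.

**Definition 1.** A *supervisor* is a map $f:\ell_0(E^*)\to\Gamma$. Its closed-loop language $L_f$ consists of the traces $e_1\cdots e_k\in L(G)$ with $e_j\in f(\ell_0(e_1\cdots e_{j-1}))$ for all $j$. For $s\in L_f$ and $2\le i\le n$, put
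$$\mathcal M^1_f(s)=\bigcup\{\delta(Q_0,t)\mid t\in L_f,\ \ell_1(t)=\ell_1(s)\},$$
$$\mathcal M^i_f(s)=\{\mathcal M^{i-1}_f(t)\mid t\in L_f,\ \ell_i(t)=\ell_i(s)\}.$$
The supervisor *enforces* $\mathsf{PRED}^n\subset\operatorname{Pow}_n(Q)$ if $\mathcal M^n_f(s)\in\mathsf{PRED}^n$ for all $s\in L_f$.

These are the estimates of [1], evaluated in the closed loop. The agents know $f$, but they are not told its decisions online.

The *enforcement problem* asks whether an enforcing supervisor exists. The predicate is given as a list. Any format convertible to and from lists in primitive recursive time gives the same results. Our assumptions are:

- **(H)** The functions $\ell_0,\ell_1,\dots,\ell_n$ are pairwise comparable under $\succeq$.
- **(D)** No cycle of $G$ consists only of events erased by the coarsest of them.

Assumption (H) prescribes neither the order of the agents in the hierarchy nor the place of the supervisor. List the distinct labeling functions as $\kappa_1\succ\dots\succ\kappa_h$, with $\ell_0=\kappa_r$. The *depth* is $d=h-r$.

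**Example 3.1.** Let $G$ have initial state $0$ and transitions
$$0\xrightarrow{a}q,\qquad0\xrightarrow{m}1\xrightarrow{a}q,\qquad q\xrightarrow{u}q_u,\qquad q\xrightarrow{v}q_v.$$
The supervisor sees every event and controls $u,v$. Agent $A_1$ sees $a,m$, and $A_2$ sees only $a$. Require that $A_1$'s estimate never contains both $q_u$ and $q_v$, and that $A_2$'s estimate contains both whenever it contains $q$.

Enabling only $u$ after $a$, and only $v$ after $ma$, enforces this property. If the transition $1\xrightarrow aq$ is deleted, no supervisor does. Yet in both automata the uncontrolled order-2 estimate after $a$ is $\{\{q,q_u,q_v\}\}$.

We assume (H) and (D) for the rest of Section 3.

### 3.2 A game on configurations

Add a new initial state $q_*$ and a new uncontrollable event leading from $q_*$ to every state of $Q_0$. Give this event a new label under every labeling function, and do not test the predicate at $q_*$. This does not change the problem.

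**Definition 2.** A *configuration* is a finite set $W$ of *worlds* with equivalence relations
$${\sim_1}\subset\dots\subset{\sim_h}=W\times W$$
and maps $\operatorname{st}:W\to Q$ and $\operatorname{pat}:W\to\Gamma$. The $\sim_r$-classes are called *cells*, and $\operatorname{pat}$ must be constant on each cell.

Estimates of worlds are defined as in Definition 1, using $\operatorname{st}$ for the state and $\sim_j$ for an agent with labeling function $\kappa_j$. A configuration is *safe* if the order-$n$ estimate of each world lies in $\mathsf{PRED}^n$.

For a label $a$ of $\kappa_h$, define the finite set of *blocks*
$$B_a=\{eu\mid e\in E,\ u\in E^*,\ \kappa_h(e)=a,\ \kappa_h(u)=\epsilon,\ |u|<|Q|\}.$$
A *decision* $p$ for $(W,a)$ assigns to every world $w$ a map $p_w:\ell_0(B_a)\to\Gamma$ that depends only on the cell of $w$. The *successor* configuration consists of the triples $(w,b,q)$ such that:

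- $w\in W$, $b\in B_a$ and $q\in\delta(\operatorname{st}(w),b)$;
- the first event of $b$ lies in $\operatorname{pat}(w)$;
- every later event of $b$ lies in $p_w(\ell_0(b'))$, where $b'$ is the prefix of $b$ before that event.

Such a triple has state $q$ and pattern $p_w(\ell_0(b))$. We put
$$(w,b,q)\sim_j(w',b',q')\iff w\sim_jw'\text{ and }\kappa_j(b)=\kappa_j(b').$$

The game starts from a single world with state $q_*$ and pattern $E$, which is declared safe. In each round the environment chooses $a$, the supervisor chooses a decision, and play moves to the successor. A play stops if the successor is empty. The supervisor wins if no unsafe configuration occurs.

**Lemma 3.2.** *An enforcing supervisor exists if and only if the supervisor has a winning strategy in this game.*

*Proof.* By (D), every nonempty trace $s$ factors uniquely as $b_1\cdots b_t$ with $b_i\in B_{a_i}$, where $a_1\cdots a_t=\kappa_h(s)$. Since $\kappa_j\succeq\kappa_h$, the word $\kappa_j(s)$ shows where each block begins. Hence two traces have the same $\kappa_j$-label exactly when their blocks do, one by one.

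An observation $\ell_0(b_1)\cdots\ell_0(b_t)$ therefore specifies three things: the environment's moves $a_1,\dots,a_t$, a cell after $t-1$ rounds, and the argument $\ell_0(b_t)$ of that cell's map. This identifies supervisors with strategies, up to values that are never used.

By induction on $t$, the worlds after these $t$ rounds are the closed-loop runs on traces $s$ with $\kappa_h(s)=a_1\cdots a_t$, with states recorded at the ends of blocks. The map $\operatorname{st}$ gives the last state, $\operatorname{pat}$ gives $f(\ell_0(s))$, and $\sim_j$ is equality of $\kappa_j$-labels. The estimates at $s$ involve only traces with the same $\kappa_h$-label, so they coincide with the estimates in the configuration. ∎

### 3.3 Comparing configurations

Additional histories do no harm if each of them can imitate an existing one.

**Definition 3.** Write $W\sqsubseteq W'$ if there is a nonempty relation $Z\subset W\times W'$ such that:

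1. related worlds have the same state and pattern;
2. if $wZw'$, then for each $j$, every $v\sim_jw$ is related to some $v'\sim_jw'$, and every $v'\sim_jw'$ is related to some $v\sim_jw$;
3. if $wZw'$, $vZv'$ and $w'\sim_rv'$, then $w\sim_rv$.

Since $\sim_h$ is total, every world on either side occurs in $Z$. Condition 3 then gives a map from the cells of $W'$ to those of $W$. Composing relations shows that $\sqsubseteq$ is transitive.

**Lemma 3.3.** *Let $W\sqsubseteq W'$ via $Z$. Then $W$ is safe if and only if $W'$ is. For every decision $p$ for $(W,a)$, setting $p'_{w'}=p_w$ for $wZw'$ defines a decision for $(W',a)$. The two successors are either both empty or again related by $\sqsubseteq$.*

*Proof.* By conditions 1 and 2 and induction on $i$, related worlds have equal order-$i$ estimates. This proves the first claim. By condition 3, $p'$ is well defined and constant on cells.

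If $wZw'$, then $(w,b,q)$ lies in the first successor exactly when $(w',b,q)$ lies in the second. Relate all such pairs. Condition 1 is immediate. For condition 2, answer a triple $(v,c,q')$ by $(v',c,q')$, where $v'$ answers $v$ under $Z$, and symmetrically. Condition 3 follows from condition 3 for $Z$, because related triples have the same block. ∎

We next represent configurations by trees. A *0-tree* is a colored leaf. An *$(i+1)$-tree* is a root with a finite nonempty multiset of $i$-trees as children.

For 0-trees, $T\trianglelefteq T'$ means equality of colors. For $(i+1)$-trees, it means that there is a surjection $\varphi$ from the children of $T'$ onto the children of $T$ with $\varphi(S)\trianglelefteq S$ for every child $S$ of $T'$.

For a world $w$, put
$$\tau_0(w)=(\operatorname{st}(w),\operatorname{pat}(w)),\qquad\tau_j(w)=\{\tau_{j-1}(v)\mid v\sim_jw\}\quad(1\le j\le r).$$
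Let $T(W)$ be the $d$-tree whose level-$i$ nodes are the $\sim_{r+i}$-classes, ordered by inclusion. Its leaves are the cells, colored by $\tau_r$. The number of possible colors has a primitive recursive bound in the size of the instance.

**Lemma 3.4.** *If $T(W)\trianglelefteq T(W')$, then $W\sqsubseteq W'$.*

*Proof.* The surjections combine into a level-preserving map $\varphi$ from the nodes of $T(W')$ to those of $T(W)$. It maps the leaves below a node onto the leaves below its image, and it preserves colors. Let $wZw'$ mean that $\varphi$ maps the cell of $w'$ to the cell of $w$ and that $\tau_i(w)=\tau_i(w')$ for all $i\le r$. Conditions 1 and 3 hold.

We use the following observation. If $\tau_j(w)=\tau_j(w')$ and $v\sim_jw$, then some $v'\sim_jw'$ has $\tau_i(v')=\tau_i(v)$ for all $i\le j$. To find it, choose a $\sim_{j-1}$-class with the value $\tau_{j-1}(v)$, then a suitable class inside that one, and continue down to a world.

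For $j\le r$, this observation and its symmetric form give condition 2, since $\tau_{j+1},\dots,\tau_r$ and the cell are constant on $\sim_j$-classes. For $j>r$, the map $\varphi$ sends the cells in the $\sim_j$-class of $w'$ onto those in the class of $w$. Choose a corresponding cell and apply the observation with $j=r$. The same argument shows that $Z$ is nonempty. ∎

A sequence is *bad* for an order if no term is below a later term. The following bound is proved in the Appendix.

**Lemma 3.5.** *There are strictly increasing primitive recursive functions $c,g$ with the following property. Let $T_0,T_1,\dots$ be a $\trianglelefteq$-bad sequence of $d$-trees over $k$ colors, where $T_i$ has at most $R^i$ leaves. For all $D\ge\max(d,1)$ and $x\ge c(d+k+R)$, the sequence has at most $F_{g,\Omega_D}(x)$ terms.*

### 3.4 Synthesis

**Theorem 3.6.** *Under (H) and (D), the enforcement problem is decidable. If an enforcing supervisor exists, a finite-state one can be computed. For each fixed $d\ge1$, the problem for instances of depth at most $d$ lies in $\mathbf F_{\Omega_d}$, even when $n$ is part of the input. For unbounded depth it lies in $\mathbf F_{\varepsilon_0}$.*

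*Proof.* Unfold the game, and stop a branch at a configuration $W$ in the first applicable case:

- $W$ is empty, and the supervisor wins;
- $W$ is unsafe, and the supervisor loses;
- an earlier configuration $V$ on the branch has $T(V)\trianglelefteq T(W)$, and the supervisor wins.

A round multiplies the number of worlds by at most $R=|Q|\max_a|B_a|$. Lemma 3.5 therefore bounds the length of all branches. The unfolding is finitely branching, so it is finite and can be solved by backward induction.

A strategy that wins the original game never reaches an unsafe configuration, so it wins the finite game.

Conversely, fix a winning strategy tree for the finite game. We play the original game while remembering an inner node $\nu$ of this tree, whose configuration $W_\nu$ satisfies $W_\nu\sqsubseteq W$ for the actual configuration $W$. When the environment chooses $a$, transfer the decision at $\nu$ to $W$ by Lemma 3.3 and pass to the corresponding child. If that child is a nonempty leaf, return to the ancestor that stopped the branch. Lemma 3.4 and transitivity preserve the invariant. By Lemma 3.3, every actual configuration is safe.

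This strategy is implemented by a supervisor with finitely many states $(\nu,C,\sigma)$. Here $C$ is the cell of $W_\nu$ to which the actual cell is mapped, and $\sigma$ is the observed part of the current block. The output is the value at $\sigma$ of the map assigned to $C$.

A label invisible to $\kappa_h$ is appended to $\sigma$. A label visible to $\kappa_h$ starts a new block. At that moment $(C,\sigma)$ identifies a cell of the child configuration. The supervisor moves to that child and cell, applies the fixed cell map to the ancestor if the child is a leaf, and resets $\sigma$ to the new label.

The running time is primitive recursive in the input size and the maximal branch length. For depth at most $d$, Lemma 3.5 with $D=d$ and Fact 1 give membership in $\mathbf F_{\Omega_d}$. For unbounded depth, take $x=c(d+k+R)$ and $D=x+1$. The bound becomes $F_{g,\varepsilon_0}(x)$, and Fact 1 applies again. ∎

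## 4 Lower bounds

### 4.1 The general construction

We first introduce programs whose data are sets of histories.

**Definition 4.** A *token program* consists of:

- a tag alphabet $\Theta$ with subsets $\Theta_1,\dots,\Theta_d$, where $\Theta_d=\emptyset$;
- disjoint finite sets $I$ of *instructions* and $C$ of *data colors*, and an initial instruction $\iota_0$;
- for each $\iota\in I$ and $c\in C\cup\{\iota\}$, a finite, possibly empty list of *options*, the $j$-th being named $(\iota,c,j)$;
- finitely many *guards* $(i,X,Y)$, where $1\le i\le d$ and $X,Y$ are sets of option names.

An option is a finite set of pairs $(w,c')\in\Theta^*\times(C\cup I)$ with distinct *tags* $w$. It contains exactly one pair with $c'\in I$ if $c=\iota$, and none otherwise.

A *position* is a finite set of colored tokens with equivalence relations $\approx_1,\dots,\approx_d$. Exactly one token, the *head*, has an instruction as its color. Initially there is only the head, colored $\iota_0$.

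A step is made under the head's instruction $\iota$. The head chooses one of its options, and every other token chooses one of its options or none. For each guard $(i,X,Y)$, every $\approx_i$-class in which an option from $X$ is chosen must contain a token that chooses an option from $Y$.

A token $t$ is then replaced by one token $(t,w)$ of color $c'$ for each pair $(w,c')$ in its option. A token that chose nothing is *lost*. The new relations are
$$(t,w)\approx_i(t',w')\iff t\approx_it'\text{ and }P_{\Theta_i}(w)=P_{\Theta_i}(w').$$
In particular, $\approx_d$ is always total.

We turn a token program into a deterministic FSA. Its only controllable events are $u_1,u_2,\dots$, one for each option index. Besides an initial state and a state $\mathit{bad}$, it has states $[\iota,c]$ and $[\iota,c,j,w]$, where $w$ is $\epsilon$ or a prefix of a tag in option $(\iota,c,j)$. The transitions are:

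1. the event $\iota_0$ leads from the initial state to $[\iota_0,\iota_0]$;
2. $[\iota,c]\xrightarrow{u_j}[\iota,c,j,\epsilon]$ for each option index $j$;
3. $[\iota,c,j,\epsilon]\xrightarrow{u_{j'}}\mathit{bad}$ for each other option index $j'$;
4. $[\iota,c,j,w]\xrightarrow{m}[\iota,c,j,wm]$ for $m\in\Theta$, whenever the target exists;
5. $[\iota,c,j,w]\xrightarrow{\iota'}[\iota',c']$ whenever $(w,c')$ belongs to the option and $c'\in C\cup\{\iota'\}$.

A *requirement* $(i,X,Y)$, where $X,Y$ are now sets of states, says that every state estimate of $A_i$ that meets $X$ also meets $Y$. Each guard gives a requirement by replacing $(\iota,c,j)$ with $[\iota,c,j,\epsilon]$. Add the requirements
$$(d,\{\mathit{bad}\},\emptyset)\qquad\text{and}\qquad\big(d,\ \{[\iota,\iota]\}_{\iota},\ \{[\iota,\iota,j,\epsilon]\}_{\iota,j}\big).$$

For each requirement $(i,X,Y)$, add a new uncontrollable *test event*. It leads from the states of $Y$ to a sink $\mathit{safe}$, and from those of $X\setminus Y$ to a sink $\mathit{secret}_i$. Finally, put $\Theta_0=\Theta$ and
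$$E_i=I\cup\{\text{test events}\}\cup\Theta_i\qquad(0\le i\le d).$$
Agent $A_i$ observes through $P_{E_i}$. Only tag letters and the $u_j$ can be unobservable, and they form no cycle. Consider two conditions on the closed loop.

- **(O)** For $1\le i\le d$, the state estimate of $A_i$ is never $\{\mathit{secret}_i\}$.
- **(U)** The state estimate of a user observing $E_0$ never contains both $[\iota,c,j,\epsilon]$ and $[\iota,c,j',\epsilon]$ with $j\ne j'$.

Condition (O) is current-state opacity for each $A_i$ with respect to its own secret. By the construction of the test events, it holds exactly when all requirements hold.

**Lemma 4.1.** *The following are equivalent.*

*(a) The token program has an infinite run.*

*(b) A supervisor observing $E_0$ enforces (O).*

*(c) A supervisor observing all events enforces (O) and (U).*

*Proof.* Call a supervisor *exclusive* if it avoids $\mathit{bad}$ and enables at most one available $u_j$ after each trace ending in a state $[\iota,c]$. Supervisors as in (b) or (c) avoid $\mathit{bad}$ by (O). In case (b), enabling two available $u_j$ would make $\mathit{bad}$ reachable, because the supervisor does not see them. In case (c), it would violate (U). So these supervisors are exclusive.

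Fix an exclusive supervisor and a sequence $\iota_0\cdots\iota_t$ of instructions. Regard as tokens the closed-loop traces that have this $E_d$-projection and end with the event $\iota_t$. A trace ending in $[\iota_t,c]$ has color $c$, and $\approx_i$ is equality of $E_i$-projections. The enabled $u_j$, if any, is the token's choice.

Tags within an option are distinct. Hence, by induction, distinct tokens have distinct $E_0$-projections. By transitions 4 and 5, if $\iota_{t+1}$ is the head's new color, the tokens at stage $t+1$ and their relations are exactly those of Definition 4.

Consider the estimate of $A_i$ at a token. It contains $[\iota_t,c]$ for each token in that $\approx_i$-class, and $[\iota_t,c,j,\epsilon]$ for each option chosen in the class. Its other states have a nonempty tag prefix and occur in no requirement. Estimates at observations that do not end with an instruction contain no state occurring in a requirement.

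So, at a stage where the head is present, the requirements hold exactly when the head chooses an option and all guards hold. Following the head shows that (b) and (c) each imply (a).

Conversely, take an infinite run. At the $E_0$-observation of each of its tokens, enable the $u_j$ that the token chooses, if any. Disable all controllable events otherwise. This supervisor is exclusive, satisfies (U), and meets the requirements along the run. If the instruction sequence leaves the run, the head has no transition. The other tokens then stop in states $[\iota,c]$ with $c\in C$, which occur in no requirement. This proves (b) and (c). ∎

### 4.2 Case study 1: Current-state opacity against nested intruders

Take $\Theta=\{m_0,\dots,m_{d-1}\}$ and $\Theta_i=\{m_i,\dots,m_{d-1}\}$. Then $E_0\supsetneq E_1\supsetneq\dots\supsetneq E_d$, so the instance in Lemma 4.1(b) satisfies (H) and (D) and has depth $d$.

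Condition (O) is an order-$d$ property. Indeed, because the observations are nested, the flattening of $\mathcal M^i_f(s)$ is the state estimate of $A_i$. The predicate says that, for each $i$, no order-$i$ estimate occurring in $\mathcal M^d_f(s)$ has flattening $\{\mathit{secret}_i\}$.

We now write token programs. Unless stated otherwise, a token of data color $c$ has the single option *keep*, namely $\{(\epsilon,c)\}$. The head has an option $\{(\epsilon,\iota')\}$ for each instruction $\iota'$ that may follow. A *counter* is a data color, and its value is the number of tokens of that color. There are four counter instructions.

- $\mathrm{inc}(c)$: each option of the head also contains $(m_0,c)$.
- $\mathrm{dec}(c)$: tokens of color $c$ have the additional option $\emptyset$. A guard at level $d$, triggered by the head's options, requires some token to take it.
- $\mathrm{clear}(c)$: tokens of color $c$ have no option.
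- $\mathrm{move}(c,c')$: tokens of color $c$ have the single option $\{(\epsilon,c')\}$.

These instructions can be executed exactly, except that $\mathrm{dec}$ blocks at zero. Any other execution gives smaller counter values.

We also use *hydra colors* $0,\dots,K$ and marked copies $\bar0,\dots,\bar K$. For $0\le i<d$, there are the following instructions.

- $\mathrm{cut}_i$: a token of color $j$ may keep, or take the option *hit*, which is $\{(m_i,\overline{j-1})\}$ for $j>0$ and $\emptyset$ for $j=0$. If $i\ge1$, it may also take the option *mark*, which is $\{(m_i,\bar j)\}$. One guard requires at least one hit. For $i\ge1$, another requires a hit in every $\approx_i$-class containing a mark.
- $\mathrm{copy}_i$: a token of color $\bar j$ has the single option $\{(\epsilon,\bar j),(m_i,j)\}$.
- $\mathrm{unmark}$: a token of color $\bar j$ has the single option $\{(\epsilon,j)\}$.

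The tokens with hydra colors, grouped by $\approx_1,\dots,\approx_d$, form a $d$-tree called the *hydra*. With counters $x,y$, a *round* is the following program.

> Choose $i<d$ and execute $\mathrm{cut}_i$.
> Repeat any number of times: $\mathrm{dec}(x)$; $\mathrm{inc}(y)$; $\mathrm{copy}_i$.
> Execute $\mathrm{unmark}$ and $\mathrm{move}(y,x)$, and optionally $\mathrm{inc}(x)$.

Given $N\ge1$, let $K=N+1$. *Phase 1* begins with one instruction that creates:

- a token of color $K$ with tag $\epsilon$;
- a token of color $0$ with tag $m_i$ for each $i<d$;
- the next head and $N$ tokens of color $x$, with tags $m_0^2,m_0^3,\dots$.

It then performs any number of rounds before exiting.

**Lemma 4.2.** *No run stays in Phase 1 forever. Some run exits Phase 1 with $x=F_{\Omega_d}(N)$.*

*Proof.* Each round is finite, since its inner loop decreases $x$. Between rounds there are no marked tokens. Rank the nodes of the hydra by
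$$\mu(\text{leaf of color }j)=j,\qquad\mu(v)=\bigoplus_{v'\text{ child of }v}\omega^{\mu(v')}.$$
A *remnant* of a tree is a nonempty tree obtained by lowering colors and deleting leaves, together with nodes left without children. By induction, a proper remnant has smaller rank.

In a round with parameter $i$, hydra tokens receive only the tags $\epsilon$ and $m_i$. These are indistinguishable above level $i$ and distinguishable at levels up to $i$. So each level-$i$ node $v$ is replaced, under the same parent, by finitely many remnants of $v$, at most one for each sequence of tags.

If no token of $v$ is hit, none is marked, and there is at most one remnant. If some token of $v$ is hit, every remnant is proper, because that token is either absent from it or has a lower color. The contribution $\omega^{\mu(v)}$ to the parent therefore never increases, and it decreases when $v$ is hit. Some token is hit in every round. Hence the rank of the root decreases, or the hydra becomes empty and no further cut is possible. This proves the first claim.

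For the second claim, let $\operatorname{enc}_0(j)$ be a leaf of color $j$. Let $\operatorname{enc}_{i+1}(\omega^{\beta_1}+\dots+\omega^{\beta_p})$ have the children
$$\operatorname{enc}_i(\beta_1),\ \dots,\ \operatorname{enc}_i(\beta_p),\ \operatorname{enc}_i(0).$$
The extra last child keeps the node nonempty. The initial hydra is $\operatorname{enc}_d(\Omega_{d+1}(N))$.

Suppose the hydra encodes $\alpha+1$. Use $\mathrm{cut}_0$ to hit the only leaf of one child $\operatorname{enc}_{d-1}(0)$ of the root, make no copies, and increment $x$. This changes $(\alpha+1,x)$ to $(\alpha,x+1)$.

Suppose it encodes a limit $\lambda$. Follow last exponents down to the first node of the form $v=\operatorname{enc}_i(\beta+1)$, and use $\mathrm{cut}_i$. If $i=0$, hit $v$. Otherwise hit the leaf of one child $\operatorname{enc}_{i-1}(0)$ of $v$, and mark all other tokens of $v$. In either case $v$ becomes a marked $\operatorname{enc}_i(\beta)$. Copy it $x$ times and do not increment $x$. This changes $(\lambda,x)$ to $(\lambda(x),x)$.

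These are the defining steps of the Hardy functions. The run therefore reaches $x=H^{\Omega_{d+1}(N)}(N)=F_{\Omega_d}(N)$. ∎

Let $M$ be a deterministic Minsky machine whose counters start at zero. *Phase 2* replaces the instructions of $M$ as follows.

| Instruction of $M$ | Replacement |
|---|---|
| increment $z$ | $\mathrm{dec}(x)$; $\mathrm{inc}(z)$ |
| zero branch of a test of $z$ | $\mathrm{dec}(x)$; $\mathrm{inc}(y)$; $\mathrm{clear}(z)$ |
| decrement branch of a test of $z$ | $\mathrm{dec}(x)$; $\mathrm{inc}(y)$; $\mathrm{dec}(z)$; $\mathrm{inc}(y)$ |
| accept | move $y$ and all counters of $M$ to $x$, then restart $M$ |
| reject | an instruction with no option for the head |

At a test, the head may choose either branch.

**Lemma 4.3.** *Start Phase 2 with $x=B$ and all other counters zero. If $M$ accepts within $B$ steps, there is an infinite run. If there is an infinite run, $M$ accepts.*

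*Proof.* For the first claim, repeat the exact simulation forever.

For the second, every simulated instruction other than acceptance decreases $x$. An infinite run therefore contains infinitely many complete passes from the start of $M$ to acceptance. The sum of all counters, measured between simulated instructions, never increases. So it is constant throughout some pass. In that pass no counter token is lost, every decrement removes exactly one token, and only empty counters are cleared. The pass is the true computation of $M$. ∎

**Theorem 4.4.** *Under (H) and (D), enforcement at depth $d$ is $\mathbf F_{\Omega_d}$-complete for every fixed $d\ge1$. For unbounded depth it is $\mathbf F_{\varepsilon_0}$-complete. Hardness holds for deterministic automata, nested projections, $n=d$, and a predicate requiring current-state opacity for each agent with respect to its own secret. The hard instances have controllable events that the supervisor cannot observe.*

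*Proof.* Membership is Theorem 3.6. For hardness, let $L\in\mathbf F_\alpha$, where $\alpha$ is $\Omega_d$ or $\varepsilon_0$. Minsky machines simulate Turing machines with elementary overhead. By Fact 1, a reduction in $\mathscr F_{<\alpha}$ therefore computes from a word $w$ a machine $M$ and a number $N$ with the following property. If $w\in L$, then $M$ accepts within $F_\alpha(N)$ steps. If $w\notin L$, then $M$ does not accept.

If $\alpha=\varepsilon_0$, take $d=N+1$, so that in both cases $F_\alpha(N)=F_{\Omega_d}(N)$. By Lemmas 4.2 and 4.3, Phase 1 followed by Phase 2 has an infinite run exactly when $w\in L$. Lemma 4.1(b) turns this program into an enforcement instance. The construction, including the list for the predicate, is primitive recursive in $M$, $N$ and $d$. ∎

**Corollary 4.5.** *Fix $d\ge1$. For solvable instances of depth $d$ satisfying (H) and (D), no function in $\mathscr F_{<\Omega_d}$ bounds the number of states of a smallest enforcing supervisor in terms of the instance size.*

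*Proof.* A finite-state supervisor can be checked in primitive recursive time: apply the order-$n$ observer of [1] to its product with $G$, and erase the supervisor's component from the estimates. Given such a bound, enumeration would decide enforcement within a time bound from $\mathscr F_{<\Omega_d}$. This contradicts Theorem 4.4 and Fact 1. ∎

In particular, already at depth 1, no fixed order of observer provides enough memory for supervision.

### 4.3 Case study 2: A supervisor that observes every event

**Theorem 4.6.** *Fix $n\ge2$. Under (H) and (D), enforcement for deterministic automata, $n$ agents and a supervisor observing every event is $\mathbf F_{\Omega_{n-1}}$-complete.*

*Proof.* For hardness, use the preceding reduction with $d=n-1$ and Lemma 4.1(c). The agents are the user followed by $A_1,\dots,A_d$. Their observations are nested, so (U) and (O) together form an order-$n$ property.

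For membership, let $\kappa$ be the finest of the agents' labeling functions. All estimates are determined by
$$R_f=\{(\kappa(s),\delta(q_0,s))\mid s\in L_f\}.$$
Form $G'$ by renaming the event $e$ at state $q$ to $(q,e)$, keeping its labels and controllability. Let the supervisor of $G'$ observe through $\kappa$. This instance satisfies (H) and (D) and has depth at most $n-1$.

A fully observing supervisor of $G$ knows the current state, so it can imitate any supervisor of $G'$.

Conversely, let $f$ supervise $G$. Let $f'(\sigma)$ enable a controllable event $(q,e)$ exactly when some $s\in L_f$ has
$$\kappa(s)=\sigma,\qquad\delta(q_0,s)=q,\qquad e\in f(s).$$
Clearly $R_f\subset R_{f'}$. Any transition that $f'$ permits from a pair in $R_f$ is permitted by $f$ after some trace realizing that pair, so it leads to another pair in $R_f$. By induction on traces, $R_{f'}=R_f$. The instances are thus equivalent, and Theorem 3.6 applies. ∎

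### 4.4 The role of the two assumptions

**Theorem 4.7.** *For deterministic automata and a supervisor observing every event, enforcement is undecidable in each of the following cases:*

1. *$n=2$ and (H) holds, but (D) is not required;*
2. *$n=4$ and no labeling function erases a cycle, but (H) is not required.*

*Proof.* (1) Take $d=1$ and the program consisting of Phase 2 alone. In its FSA, replace the initial state by states $s_0,s_1,s_2$, with $s_0$ initial and
$$s_0\xrightarrow{u_1}s_1\xrightarrow{m_0}s_0,\qquad s_0\xrightarrow{u_2}s_2,\qquad s_1\xrightarrow{\iota_0}[\iota_0,x],\qquad s_2\xrightarrow{\iota_0}[\iota_0,\iota_0].$$
Add the requirement $(1,\{s_0\},\{s_2\})$ with its test event. Extend (U) to forbid estimates containing both $s_1$ and $s_2$.

At each visit to $s_0$, the supervisor can enable at most one of $u_1,u_2$. The new requirement forces it to choose $u_2$ after some finite number $B$ of choices of $u_1$, and every $B$ is possible. After $\iota_0$, there are then one head and $B$ tokens of color $x$, with distinct $E_0$-projections. The proof of Lemma 4.1 applies from this position. By Lemma 4.3, a supervisor exists exactly when $M$ accepts.

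(2) Take $d=3$, $\Theta=\{m,a,b\}$, $\Theta_1=\{a\}$ and $\Theta_2=\{b\}$. We simulate a deterministic Minsky machine exactly, using separate colors for each counter.

A value $v$ is represented by tokens $t_0,\dots,t_v$. The color of $t_j$ records the parity of $j$ and whether $t_j$ is first or last. The only nontrivial equivalences among these tokens are $t_j\approx_1t_{j+1}$ for even $j$ and $t_j\approx_2t_{j+1}$ for odd $j$. Initially the head creates the token $t_0$ of each counter, using distinct tags from $m^+$.

- To increment, a guard requires the last token to split. It continues with tag $\epsilon$ as a token that is no longer last. It also creates a new last token, with tag $b$ if $v$ is even and tag $a$ if $v$ is odd.
- To take a zero branch, a guard requires a token that is both first and last to choose keep.
- To decrement, a last token that is not first may *retire* by the option $\emptyset$, and tokens that are not last may *become last*. A guard requires some token to become last. Two more guards require a retiring token in its $\approx_1$-class if its parity is even, and in its $\approx_2$-class if it is odd. Thus $t_v$ retires and exactly $t_{v-1}$ becomes last.

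Lost tokens can block a run but cannot cause an incorrect step. Give the head no option at a halting instruction. The program then has an infinite run exactly when the machine does not halt. Apply Lemma 4.1(c), with the agents ordered as the user, $A_1,A_2,A_3$.

It remains to express (O) by an order-4 predicate, since the observations are no longer nested. Split each test event of a requirement $(i,X,Y)$ into two events, according to its target. Give them the same label for $A_i$ and different labels for all other agents. This changes neither (O) nor (U).

After such a test, traces that look alike to another agent end in the same state. Hence the flattening of the order-$(i+1)$ estimate is the state estimate of $A_i$. At all other traces this flattening does not contain $\mathit{secret}_i$. So (O) says that no order-$(i+1)$ estimate has flattening $\{\mathit{secret}_i\}$. Together with (U), this is an order-4 property. ∎

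## 5 Conclusion

For hierarchical observations without unobservable cycles, it is decidable whether a high-order estimation-based property can be enforced by a deterministic, publicly known supervisor. The complexity is governed by the number of observation levels below the supervisor, and each level adds one $\omega$ to the ordinal tower. The gap between verification and enforcement arises because a high-order observer keeps nested sets of possibilities, whereas a supervisor must also account for their multiplicities. Nonblocking supervision and nondeterministic supervisors remain to be studied in this framework.

## Appendix: Proof of Lemma 3.5

Let $\mathcal T_d(k)$ be the set of finite rooted unordered trees of height at most $d$, with all nodes colored from $k$ colors. The size $|T|$ is the number of nodes. Write $S\le T$ if the roots have the same color and there is an injection sending each child of $S$ to a child of $T$ that is above it under $\le$.

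We reduce $\trianglelefteq$ to $\le$ without increasing the height, and then reduce $\le$ to ordinals.

**Lemma A.1.** *To each finite nonempty $U\subset\mathcal T_d(k)$ one can assign a finite set $U^\perp\subset\mathcal T_d(2k)$ with the following property. If every tree of $U^\perp$ is below some tree of $V^\perp$, then every tree of $V$ is above some tree of $U$. The total size of $U^\perp$ has a primitive recursive bound in $d$, $k$ and the largest size $m$ in $U$.*

*Proof.* Use the doubled colors to let non-root nodes be *starred*. For such a tree $S$, obtain $S^{(j)}$ by replacing each starred subtree with $j$ copies, from the leaves upward, and erasing the stars. The tree $S^{(j)}$ increases with $j$, and $S\le S'$ implies $S^{(j)}\le S'^{(j)}$.

Define the *type* $t(T)$ recursively. Its root has the color of the root of $T$. If exactly $c$ children of $T$ have type $S$, then $t(T)$ has $c$ unstarred children $S$ when $c<m$, and one starred child $S$ otherwise. Induction on the height gives:

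1. $T\le t(T)^{(j)}$ for $j\ge|T|$;
2. $t(T)^{(j)}$ has type $t(T)$ for $j\ge m$;
3. if $|S|\le m$, whether $S\le T$ depends only on $t(T)$.

For (3), an embedding of $S$ uses fewer than $m$ children of the root of $T$. In any tree of the same type, these can be replaced by distinct children of the same types.

Let $D(U)$ be the downward closed set of trees that are above no tree of $U$, and put $U^\perp=\{t(T)\mid T\in D(U)\}$. By (1)–(3),
$$D(U)=\{T\mid T\le S^{(j)}\text{ for some }S\in U^\perp\text{ and some }j\}.$$
The hypothesis therefore gives $D(U)\subset D(V)$. No tree of $V$ lies in $D(V)$, so none lies in $D(U)$. Finally, the number and sizes of types have primitive recursive bounds in $d,k,m$. ∎

**Lemma A.2.** *There is a map $\rho$ from the $d$-trees over $k$ colors to $\mathcal T_d(3^dk)$ such that $\rho(T)\le\rho(T')$ implies $T\trianglelefteq T'$. The size of $\rho(T)$ has a primitive recursive bound in $d,k,|T|$.*

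*Proof.* For $d=0$, take the identity. Let $T$ be a $(d+1)$-tree with children $S_1,\dots,S_p$, and let $U=\{\rho(S_1),\dots,\rho(S_p)\}$. The root of $\rho(T)$ has a fixed color and two groups of children. The first consists of $\rho(S_1),\dots,\rho(S_p)$, with multiplicities. The second consists of the trees of $U^\perp$, written with a disjoint set of colors.

Suppose $\rho(T)\le\rho(T')$. The first group gives an injection from the children of $T$ to those of $T'$ that respects $\trianglelefteq$. By Lemma A.1 and induction, the second group shows that every child of $T'$ is above some child of $T$ under $\trianglelefteq$. Invert the injection on its image, and send each remaining child of $T'$ to a child of $T$ below it. This is the required surjection.

The size bound follows by iterating that of Lemma A.1 $d$ times. ∎

For an ordered set $A$, let $\mathbb M(A)$ be the set of finite multisets over $A$, ordered by injective domination. The size of a multiset is one plus the sum of the sizes of its elements. For $\alpha=\omega^{\beta_1}+\dots+\omega^{\beta_p}<\varepsilon_0$ in Cantor normal form with repetitions, define
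$$\mathcal W(\alpha)=\mathbb M(\mathcal W(\beta_1))\sqcup\dots\sqcup\mathbb M(\mathcal W(\beta_p)),\qquad|\alpha|=\sum_i(1+|\beta_i|).$$
Elements of different summands are incomparable. Thus $\mathcal W(0)=\emptyset$ and $\mathcal W(\alpha\oplus\beta)=\mathcal W(\alpha)\sqcup\mathcal W(\beta)$. Moreover, $\mathcal T_d(k)$ is isomorphic to $\mathcal W(\theta_d)$, with sizes preserved, where $\theta_0=k$ and $\theta_{i+1}=\omega^{\theta_i}\cdot k$. Note that $\theta_d<\Omega_{d+1}$.

**Lemma A.3.** *For $x\in\mathcal W(\alpha)$, there are $\alpha'<\alpha$ with $|\alpha'|\le|\alpha|\,(|x|!)^3$ and a map*
$$\psi:\{y\in\mathcal W(\alpha)\mid x\not\le y\}\to\mathcal W(\alpha')$$
*that does not increase sizes and such that $\psi(y)\le\psi(y')$ implies $y\le y'$.*

*Proof.* We use induction on $|x|$. Summands not containing $x$ can be left unchanged, so assume $\alpha=\omega^\beta$ and $x=\{x_1,\dots,x_p\}$. If $p=0$, the domain is empty and we take $\alpha'=0$.

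Otherwise $x_i$ lies in a summand $\mathcal W(\omega^{\eta_i})$ of $\mathcal W(\beta)$, where $\beta=\beta_i\oplus\omega^{\eta_i}$. Applying induction to $x_i$ in this summand gives $\zeta_i<\omega^{\eta_i}$ and a map $\psi_i$.

Let $x\not\le y$. For some $i$, the number $j$ of elements of $y$ above $x_i$ is less than $p$, since otherwise a greedy choice would embed $x$ in $y$. Take the least such $i$, and transform $y$ as follows.

- Each of these $j$ elements is a multiset over $\mathcal W(\eta_i)$. Put its members into a separate copy of $\mathcal W(\eta_i)$.
- Apply $\psi_i$ to the other elements of $y$ in the summand of $x_i$.
- Leave all remaining elements unchanged.

The result is a multiset over $\mathcal W(\beta_i\oplus\zeta_i\oplus j\eta_i)$, where $j\eta_i$ denotes a $j$-fold natural sum. Let $\psi(y)$ be this multiset, placed in summand $(i,j)$ of $\mathcal W(\alpha')$, where
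$$\alpha'=\bigoplus_{1\le i\le p}\ \bigoplus_{0\le j<p}\omega^{\beta_i\oplus\zeta_i\oplus j\eta_i}.$$
Both $\zeta_i$ and $\eta_i$ are below $\omega^{\eta_i}$, and the ordinals below $\omega^{\eta_i}$ are closed under $\oplus$. So every exponent is below $\beta$, and $\alpha'<\alpha$.

Sizes do not increase. If $\psi(y)\le\psi(y')$, the indices $(i,j)$ agree and each of the three parts of $y$ embeds in the corresponding part of $y'$. Hence $y\le y'$. Finally, since $p<|x|$ and $|x_i|<|x|$,
$$|\alpha'|\le p^2|\alpha|\big(p+((|x|-1)!)^3\big)\le|\alpha|\,(|x|!)^3.\qquad∎$$

*Proof of Lemma 3.5.* By Lemma A.2, the trees $\rho(T_i)$ form a bad sequence in $\mathcal T_d(3^dk)\cong\mathcal W(\alpha_0)$, with $\alpha_0<\Omega_{d+1}\le\Omega_{D+1}$. Apply Lemma A.3 to its first term. The images of the later terms form a bad sequence, with no larger sizes, in some $\mathcal W(\alpha_1)$. Repeating this gives one descent for each term:
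$$\alpha_0>\alpha_1>\cdots,\qquad|\alpha_{i+1}|\le|\alpha_i|\,(|\rho(T_i)|!)^3.$$

Hence $|\alpha_i|\le c(d+k+R+i)$ for a fixed strictly increasing primitive recursive function $c$. Put $g(y)=c(y+1)$. For $x\ge c(d+k+R)$, induction gives $c(d+k+R+i)\le g^i(x)$. Every coefficient of $\alpha_i$ is at most $|\alpha_i|$, so Fact 2 gives the bound $F_{g,\Omega_D}(x)$. ∎
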